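\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\Cross}{\mathrm{Cross}}
\DeclareMathOperator{\avg}{avg}

\title{Memory and Randomization in Online Similarity Prediction\\ on Unknown Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study similarity prediction on an unknown $n$-vertex graph in the model of Gentile, Herbster and Pasteris, where each queried pair of vertices arrives with a connecting path. Their algorithm makes $O(\phi^4\log n)$ mistakes when the cut-size is $\phi$. It is deterministic and stores a spanning forest, and they left open how much randomization can help. We show that the answer depends on memory. Every deterministic learner with $S\ge\phi\log n$ bits can be made to err in each of $(cn/S)^\phi$ consecutive rounds, and the exponent is optimal. For randomized learners and constant $\phi$, the optimal number of mistakes is $\sqrt{n/S}+n/S^2$, up to polylogarithmic factors. For general $\phi$ it is $\phi\sqrt{n/S}$ once $S\ge(\phi^2n)^{1/3}$. Thus polylogarithmic mistake bounds require nearly linear memory, even on a tree with one cut-edge, and just below linear memory randomization can reduce the number of mistakes exponentially. All lower bounds are unconditional.
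\end{abstract}

\section{Introduction}

Large networks are often observed through traces, such as the route of a message or a chain of contacts. Gentile, Herbster and Pasteris~\cite{GHP13} modeled community identification from such data as an online game. The vertices of a hidden graph belong to hidden classes, and at most $\phi$ edges join different classes. In each round the learner sees a path, guesses whether its endpoints are in the same class, and is told the answer. They proved that $O(\phi^4\log n)$ mistakes suffice.

One motivation for this model is that the network may be too large to handle as a whole. Yet the algorithm of~\cite{GHP13} keeps a spanning forest of everything it has seen, together with $(n-1)^2$ weights. It is not clear that anything of this size is needed. A perfect predictor fits in $O(\phi\log n)$ bits, since the cut-edges and the classes of their endpoints determine the answer on every path. Moreover, when the graph is known and can be read for free, the Perceptron algorithm of~\cite[Section~4]{GHP13} only has to remember the $O(\phi^2\log^4n)$ pairs on which it erred. We ask how far the memory can be reduced when the graph is unknown.

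A second question is raised in a footnote to~\cite[Section~5.1]{GHP13}: how much does randomization help on unknown graphs? With unlimited resources it saves at most a factor of two, as a random walk down a mistake tree~\cite{Lit88} shows. With limited memory the answer is very different.

\medskip\noindent{\bf Our results. }
The table gives the number of mistakes made in $T$ rounds by the best learner with $S$ bits of memory, for large enough $T$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(nT)$, and the theorems give the ranges of $S$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
 & Lower bound & Upper bound\\ \hline
Deterministic & $(cn/S)^\phi$ \ (Thm.~\ref{t:det}) & $(C\phi\, n\log^2n/S)^\phi\log n$ \ (Prop.~\ref{p:det})\\
Randomized & $\widetilde\Omega\big(\phi\sqrt{n/S}+\phi n/S^2\big)$ \ (Thm.~\ref{t:rand}) & $\widetilde O\big(\phi\sqrt{n/S}+\phi^2 n/S^2\big)$ \ (Thm.~\ref{t:alg})
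\end{tabular}
\end{center}
The lower bounds use two classes and place no limit on computation. The upper bounds hold for any number of classes, and the randomized algorithm takes nearly linear time per round.

In particular, a deterministic algorithm with the guarantee of~\cite{GHP13} needs $\Omega(n)$ bits. The same is true of any deterministic algorithm whose mistake bound is polynomial in $n$ and $\phi$. A randomized algorithm with the guarantee of~\cite{GHP13} needs $n/\log^{O(1)}n$ bits, but with less memory its performance degrades only polynomially. For constant $\phi$ the randomized trade-off has two regimes, which meet at $S=n^{1/3}$.

\medskip\noindent{\bf Related work. }
The known-graph results of~\cite{GHP13} were extended to regret bounds and general side information in~\cite{HPT20}, and sharpened by a logarithmic factor in~\cite{LMHT20}. We know of no earlier memory lower bound, or sublinear-memory algorithm, for the unknown-graph model.

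The closest work concerns prediction with expert advice in small memory~\cite{SWXZ22,PZ23,PR23,WZZ23}. In particular, Woodruff, Zhang and Zhou~\cite{WZZ23} show that cycling through pools of experts is nearly optimal for deterministic learners. Memory lower bounds are also known for detecting a biased coordinate~\cite{Sha14}, for sparse parities~\cite{KRT17}, and for other sparse classes~\cite{BBS22}. These proofs use examples with essentially unconstrained coordinates. Our examples must be paths in a single graph with a small cut, and this changes the answer. For instance, with two classes our target is a $\phi$-sparse parity of edges, yet Theorem~\ref{t:alg} rules out a superpolynomial lower bound like that of~\cite{KRT17} for randomized learners.

Several of our tools are borrowed. The warm-up in Section~\ref{s:det} is a counting argument of the kind used for finding a missing item in a stream~\cite{Sto23}. Hiding a recurring item among random ones is the needle problem (see~\cite{LZ23}), and reductions from multiparty disjointness go back to~\cite{AMS99}. Lemma~\ref{l:cube} is proved by the two-point method used for hypercontractivity and its reverse~\cite{Bon70,Bor82}. Its first part is a quantitative relative of Pajor's form of the Sauer--Shelah lemma~\cite{Paj85}, and the norms in its second part appear in~\cite{Sam18}. Our algorithm uses random landmarks~\cite{UY91}, the girth argument for greedy spanners~\cite{ADDJS93}, and sample-and-hold~\cite{EV02}. Keeping candidates on many time scales, and asking whether a candidate would have survived had it been sampled, are ideas from~\cite{PZ23,PR23}.

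\section{Similarity prediction with bounded memory}\label{s:model}

\noindent{\bf Preliminaries. }
Let $V=\{1,\dots,n\}$ with $n\ge4$, and let $\phi\ge1$ be an integer. An {\em instance} consists of a connected graph $G$ on $V$, a labeling $y$ of $V$ by classes, and a sequence of at most $T$ simple paths in $G$. A {\em cut-edge} is an edge whose endpoints have different labels, and we require that there be at most $\phi$ of them. In round $t$ the learner receives the $t$-th path as a list of vertices. It predicts the {\em answer}, which is $0$ ({\sc similar}) if the endpoints of the path have the same label and $1$ ({\sc dissimilar}) otherwise. The answer is then revealed.

An {\em $S$-bit learner} knows $n,\phi,T$ and carries a state in $\{0,1\}^S$ from one round to the next. Its prediction is an arbitrary function of $t$, the state and the current path. Its next state is an arbitrary function of these and the answer. For a {\em randomized} learner both functions may also depend on a random string, which does not count as memory. The instance is fixed before this string is drawn.

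We write $\log$ for the binary logarithm. The letters $c$ and $C$ denote small and large positive absolute constants.

\section{Deterministic learners}\label{s:det}

To see where the exponent $\phi$ comes from, consider informally an easier game. The adversary may present any subset of $m$ candidate edges that contains a cut-edge. Suppose that, in its current state, the learner answers {\sc similar} on half of all subsets. Then at least $2^{m-S-1}$ of these lead to the same next state, and together they cover all but $S+1$ candidates. The adversary commits to this state and postpones the choice of the subset. If the $\phi$ cut-edges are later drawn at random, a suitable subset fails to exist with probability about $(S/m)^\phi$. So the adversary can continue for about $(m/S)^\phi$ rounds.

Paths are much more restrictive than subsets. All vertices before the first cut-edge share a label, so a long path carries a great deal of information about $y$. A learner that remembers the labels of a few vertices can answer most long paths without knowing any cut-edge, and it can use those labels to narrow down where the cut-edges lie. The adversary must avoid whatever the learner knows, which may be any $S$-bit function of $y$. We show that it can do so while keeping almost every candidate edge available.

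\begin{theorem}\label{t:det}
Let $S\ge\phi\log n$ and $T\le(cn/S)^\phi$. For every deterministic $S$-bit learner there is a two-class instance with $T$ rounds on which the learner errs in every round.
\end{theorem}

The graph in this instance consists of two cliques joined by at most $\phi$ edges. In the other direction, the pool strategy of~\cite{WZZ23} can be applied to tuples of vertex blocks.

\begin{proposition}\label{p:det}
If $C\phi^2\log^2n\le S\le n$, then some deterministic $S$-bit learner makes at most $(C\phi\,n\log^2n/S)^\phi\log n$ mistakes on every instance.
\end{proposition}

For example, if $S=n^{1-\gamma}$ with $0<\gamma<1$ fixed, and $\phi=n^{o(1)}$, then the optimal deterministic mistake bound is $n^{(\gamma+o(1))\phi}$.

\section{Randomized learners}\label{s:rand}

A randomized learner can keep secret which labels it remembers. The adversary then has two options. It can use fresh vertices in every round, which soon exhausts the graph. Or it can reuse vertices but keep the paths shorter than $n/S$, so that they tend to miss the remembered ones. These options give the two terms of the next bound.

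\begin{theorem}\label{t:rand}
Let $\phi\log n\le S\le n\le T$. For every randomized $S$-bit learner there is a two-class instance on which its expected number of mistakes is at least
\[
c\left(\phi\sqrt{\frac{n}{S\log n}}+\frac{\phi\,n}{S^2\log n}\right).
\]
The first term is a lower bound even if $G$ is promised to be a tree.
\end{theorem}

\subsection{Algorithm and analysis}

Algorithm~\ref{a:main} shows that the adversary has essentially no better option. It keeps a small set of {\em landmarks}, and replaces the endpoints of each path by the first and last landmarks on it. Similarity between landmarks is predicted from a sparse graph $\Gamma$ of past observations. The replacement is harmless unless an endpoint of a cut-edge lies in one of the two discarded tails.

To find these endpoints, the algorithm places {\em tokens} on randomly sampled tail vertices. A token climbs through levels as long as its vertex keeps reappearing, and at the top level its vertex becomes a permanent landmark. Many other vertices may also reappear often. To keep their number down, a token occasionally makes its vertex a temporary landmark, which shortens the tails that contain many tokens.

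The algorithm has two integer parameters $1\le b\le\ell\le n$. With $C_0$ a large constant, put
\[
\lambda=\lceil C_0\log(nT)\rceil,\qquad D=\lambda^3\phi,\qquad
\Delta_i=\lambda^3\min\{2^i,b\},\qquad
\alpha_i=\min\Big\{\frac{2^ib}{\lambda^3\ell},\frac1{4\lambda}\Big\}\qquad(0\le i<\lambda).
\]

\begin{algorithm}[ht]
\begin{minipage}{0.94\linewidth}
{\bf Initialization:} Make each vertex a permanent landmark independently with probability $1/\ell$. Let $\Gamma$ be the edgeless graph on the landmarks.

\smallskip
{\bf Prediction:} If the path has no landmark, call all its vertices {\em exposed} and predict {\sc similar}. Otherwise let $a,a'$ be its first and last landmarks, and call the vertices before $a$ or after $a'$ {\em exposed}. Predict {\sc similar} if and only if $a,a'$ are within distance $2\lceil\log n\rceil$ in $\Gamma$.

\smallskip
{\bf After a mistake:}
\begin{enumerate}\itemsep0pt
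\item If the prediction was {\sc dissimilar}, add the edge $aa'$ to $\Gamma$. If it was {\sc similar} and $a,a'$ exist, delete the edges of a shortest path between them in $\Gamma$.
\item Every token on an exposed vertex scores a {\em hit}. A token with $\Delta_i$ hits since entering level $i$ enters level $i+1$. A token that has spent $D\Delta_i$ mistakes at level $i$ without doing so is discarded.
\item Each exposed vertex receives, with probability $1/b$, a new token, which enters level $0$.
\item Each token that has just entered a level $i<\lambda$ tosses a coin with success probability $\alpha_i$. On success its vertex is appointed a landmark until $D\Delta_i$ further mistakes have been made. A token entering level $\lambda$ is removed, and its vertex becomes a permanent landmark.
\item Add the new landmarks to $\Gamma$. While $\Gamma$ has a vertex of degree at most $4$ that is not a landmark, remove it.
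\end{enumerate}
\end{minipage}
\caption{Landmark algorithm for unknown graphs\label{a:main}}
\end{algorithm}

\begin{theorem}\label{t:alg}
Let $C\phi\lambda^9\le S\le n$. With suitable $\ell$ and $b$, Algorithm~\ref{a:main} gives a randomized $S$-bit learner whose expected number of mistakes on every instance is at most
\[
\lambda^{O(1)}\left(\phi\sqrt{\frac nS}+\frac{\phi^2n}{S^2}\right).
\]
A round with a path of $k$ vertices takes time $(k+S)\lambda^{O(1)}$.
\end{theorem}

Theorems~\ref{t:det} and~\ref{t:alg} together give an exponential separation.

\begin{corollary}
Let $n$ be large, $n\le T\le2^{n^{1/11}}$, $\phi=\lceil\log T\rceil$ and $S=\lfloor cn/2\rfloor$, with $c$ as in Theorem~\ref{t:det}. Every deterministic $S$-bit learner makes $T$ mistakes on some instance. Some randomized $S$-bit learner makes $(\log T)^{O(1)}$ expected mistakes on every instance.
\end{corollary}

\begin{remark}
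Theorems~\ref{t:rand} and~\ref{t:alg} match up to powers of $\log(nT)$ whenever $S\ge(\phi^2n)^{1/3}$, and for all admissible $S$ when $\phi$ is polylogarithmic. In the remaining range they differ by a further factor of at most $\phi$, which we have not resolved. We have not tried to optimize the powers of $\lambda$.
\end{remark}

\appendix
\section{Proofs}

Information and relative entropy ($\KL$) are measured in nats. We write $H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and apply $H$ to random variables through their laws. Recall that $H$ is a metric, that $H^2$ is jointly convex, and that $H^2\le\KL$. We also use the Donsker--Varadhan inequality $\E_PX\le\KL(P\|Q)+\ln\E_Qe^X$.

\subsection{Ancillary results}

\subsubsection*{Restricting a labeling to a random set}

Write $U\sim\delta$ if $U$ contains each vertex independently with probability $\delta$. For $f:\{0,1\}^V\to[0,\infty)$ and $x\in\{0,1\}^U$, let $f_U(x)$ be the average of $f(y)$ over all $y$ with $y_U=x$. Norms refer to the uniform probability measure, and $\|\cdot\|_0$ is the geometric mean. In particular, $\|f_U\|_0>0$ implies that every $x\in\{0,1\}^U$ extends to a point in the support of $f$.

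\begin{lemma}\label{l:cube}
\begin{enumerate}
\item[(a)] $\E_{U\sim1/4}\|f_U\|_0^{1/2}\ge\E f^{1/2}$.
\item[(b)] If $1<p\le2\le q$ and $\delta\le(p-1)/(2q)$, then $\E_{U\sim\delta}\|f_U\|_q^p\le\E f^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on the number $n$ of coordinates, the case of no coordinates being trivial. Let $f^0,f^1$ be obtained by fixing the last coordinate. For $U'\subseteq\{1,\dots,n-1\}$ let $a_0,a_1$ be the relevant norms of $f^0_{U'},f^1_{U'}$.

(a) The geometric mean is concave, so $\|f_{U'}\|_0\ge(a_0+a_1)/2$. Also $\|f_{U'\cup\{n\}}\|_0=\sqrt{a_0a_1}$. Put $X=\sqrt{(a_0+a_1)/2}$ and $Y=(a_0a_1)^{1/4}\le X$. Since $(3X+Y)^2-8(X^2+Y^2)=(X-Y)(X+7Y)\ge0$,
\[
\tfrac34X+\tfrac14Y\ge\sqrt{(X^2+Y^2)/2}=\tfrac12(\sqrt{a_0}+\sqrt{a_1}).
\]
Average over $U'$ and apply the induction hypothesis to $f^0$ and $f^1$.

(b) Now $\|f_{U'}\|_q\le(a_0+a_1)/2$ and $\|f_{U'\cup\{n\}}\|_q=((a_0^q+a_1^q)/2)^{1/q}$. As before, it suffices to prove
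\[
(1-\delta)\Big(\frac{a_0+a_1}2\Big)^p+\delta\Big(\frac{a_0^q+a_1^q}2\Big)^{p/q}\le\frac{a_0^p+a_1^p}2 .
\]
By homogeneity take $a_0,a_1=1\pm t$. Bonami's two-point inequality~\cite{Bon70} states that $((a_0^q+a_1^q)/2)^{2/q}\le1+(q-1)t^2$. Hence the left side is at most $1+\delta qt^2$. The right side equals $\sum_k\binom p{2k}t^{2k}$, whose terms are nonnegative, so it is at least $1+(p-1)t^2/2$.
\end{proof}

\subsubsection*{Hiding the place where a path crosses the cut}

Fix an integer $r\ge1$. A labeling $x\in\{0,1\}^U$ is {\em rich} if each label occurs at least $3r$ times. A {\em crossing path} for $x$ is a sequence $w$ of $3r$ distinct vertices of $U$ in which, for some $\tau\in\{r+1,\dots,2r\}$, the first $\tau$ vertices have label $0$ and the rest have label $1$. Its {\em halves} $W_0,W_1$ are these two unordered sets, and its {\em junction} is $e=(w_\tau,w_{\tau+1})$. For rich $x$, the law $\Cross(x)$ chooses $\tau$ uniformly and then $w$ uniformly. For a labeling $y$ of all of $V$ we write $A=y^{-1}(0)$ and $B=y^{-1}(1)$.

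Let $F$ be a function of the sequence $w$ alone, with at most $2^s$ values. Let $j_F(W_0,W_1)$ be the mutual information $I(F(w);e)$ when the two given halves are ordered uniformly and independently. Put $J_F(x)=\E_{\Cross(x)}\,j_F(W_0,W_1)$ for rich $x$, and $J_F(x)=0$ otherwise. Note that $0\le J_F\le s$.

\begin{lemma}\label{l:chain}
For every $U$ with $|U|\ge6r$, the average of $J_F(x)$ over rich $x\in\{0,1\}^U$ is at most $2s/r$.
\end{lemma}

\begin{proof}
Draw a uniform rich $x$ and then $w\sim\Cross(x)$. The law of $(\tau,w)$ is invariant under permutations of $U$, so $w$ is a uniform sequence of distinct vertices, independent of $\tau$. Condition on the set of its vertices. For a fixed $\tau$ and $W_0=\{w_1,\dots,w_\tau\}$, the expectation of $j_F$ is
\[
I(F;w_{\tau+1}\mid W_0)+I(F;w_\tau\mid W_0,w_{\tau+1})
\le I(F;w_{\tau+1}\mid w_{\le\tau})+I(F;w_\tau\mid w_{>\tau}).
\]
The inequality holds because $w_{\tau+1}$ is independent of $w_{\le\tau}$ given $W_0$, and $w_\tau$ is independent of $w_{>\tau}$ given $(W_0,w_{\tau+1})$. By the chain rule, read forwards and backwards, the right side sums over $\tau$ to at most $2s$. There are $r$ values of $\tau$.
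\end{proof}

\begin{lemma}\label{l:junction}
Let $y$ be a random rich labeling of $V$. Let $w$ be a random crossing path for $y$ whose halves are ordered uniformly and independently given $(y,W_0,W_1)$. Put $d=\E_y\KL(\mathrm{law}(w\mid y)\,\|\,\Cross(y))$, and let $e^*$ be uniform on $A\times B$ given $(y,w)$. Then
\[
H^2\big((y,F,e),(y,F,e^*)\big)\le2\,\E j_F(W_0,W_1)+2(s+d)/r .
\]
\end{lemma}

\begin{proof}
Let $e'$ be uniform on $W_0\times W_1$ given $(y,w)$. The relative entropy of $(y,W_0,W_1,F,e)$ with respect to $(y,W_0,W_1,F,e')$ is $\E j_F$. By the triangle inequality for $H$, it remains to show that the relative entropy $\kappa$ of $(y,F,e')$ with respect to $(y,F,e^*)$ is at most $(s+d)/r$.

Let $g_{y,v}$ be the density of $e'$, given $y$ and $F=v$, with respect to the uniform law on $A\times B$. Take $g_{y,v}=1$ if the conditioning event is null. Write $\GM_X$ for the geometric mean over a set $X$, and put $Z_v=(\GM_{W_0\times W_1}\,g_{y,v})^r$. Then $r\kappa=\E\ln Z_F$.

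If $X$ is a uniform $m$-subset of a finite set, $m\ge r$ and $h\ge0$, then the inequalities of Jensen and Maclaurin give
\[
\E(\GM_Xh)^r\le\Big(\E\prod_{a\in X}h(a)\Big)^{r/m}\le(\avg h)^r .
\]
Under $\Cross(y)$ and given $\tau$, the halves are independent uniform subsets of $A$ and $B$, each of size at least $r$. Apply the last display to $W_0$, use concavity of $\GM_{W_1}$, and apply the display to $W_1$:
\[
\E_{\Cross(y)}Z_v\le\E\big(\avg_{a\in A}\GM_{W_1}\,g_{y,v}(a,\cdot)\big)^r
\le\E\big(\GM_{W_1}\avg_{a\in A}g_{y,v}(a,\cdot)\big)^r\le1 .
\]
The Donsker--Varadhan inequality, applied for each $y$, now gives $r\kappa\le\E\ln\sum_vZ_v\le d+s$.
\end{proof}

\subsection{Proofs for Section~\ref{s:det}}

\noindent{\bf Proof of Theorem~\ref{t:det}. }
We may assume $T\ge1$. Then $S\le cn$, and $n$ is large if $c$ is small. Put $r=\lfloor n/96\rfloor$ and $\varepsilon=C_1S/n$, where $C_1$ is chosen below.

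Fix a round $t$ and a state $\sigma$. Let $F(w)$ be the next state after the path $w$ and the answer $1$. For a rich $y$ and a state $v$, let $E_v(y)\subseteq A\times B$ be the set of junctions of those crossing paths $w$ for $y$ on which the learner predicts $0$ and $F(w)=v$. Call a rich $y$ {\em safe} for $(t,\sigma)$ if
\begin{enumerate}\itemsep0pt
\item[(i)] the learner predicts $0$ on every sequence of $3r$ distinct vertices with a common label, and
\item[(ii)] every $E_v(y)$ misses more than an $\varepsilon$ fraction of $A\times B$.
\end{enumerate}

\begin{claim}\label{c:safe}
The fraction $\mu$ of labelings in $\{0,1\}^V$ that are safe for $(t,\sigma)$ is less than $8^{-S}$.
\end{claim}

\begin{proof}
Suppose $\mu\ge8^{-S}$, and let $f$ be the indicator of the safe labelings. Let $U\sim1/4$. By Lemma~\ref{l:cube}(a), $\|f_U\|_0^{1/2}\ge\mu/2$ with probability at least $\mu/2$. Also $\Pr[|U|<n/8]\le\exp(-n/32)\le\mu/4$. So the family $\mathcal U$ of sets with $\|f_U\|_0\ge\mu^2/4$ and $|U|\ge n/8$ has probability at least $\mu/4$. For $U\in\mathcal U$ we have $3r\le|U|/4$, so at least half of the labelings of $U$ are rich.

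Define a law $P$ as follows. Draw $U\sim1/4$ conditioned on $\mathcal U$, then a uniform rich $x\in\{0,1\}^U$, then a uniform safe $y$ extending $x$, and finally $w\sim\Cross(x)$. For comparison, let $Q$ draw $U\sim1/4$ and a uniform $y$ independently. It then draws $w$ from $\Cross(y_U)$ if $y_U$ is rich, from $\Cross(y)$ if only $y$ is rich, and arbitrarily otherwise. By symmetry, under $Q$ the law of $w$ given a rich $y$ is $\Cross(y)$.

The ratio $P/Q$ is at most $8/(\mu f_U(x))$. Since $\ln(1/f_U)\ge0$, restricting to rich $x$ at most doubles its average. Hence
\[
\KL(P\|Q)\le\ln(8/\mu)+2\ln(4/\mu^2)=O(S).
\]
By data processing and the chain rule, the quantity $d$ of Lemma~\ref{l:junction}, computed under $P$, is at most $\KL(P\|Q)$. Lemma~\ref{l:chain} gives $\E_Pj_F\le2S/r$. So under $P$,
\begin{equation}\label{e:close}
H^2\big((y,F,e),(y,F,e^*)\big)\le C_2S/n,
\end{equation}
where $C_2$ does not depend on $C_1$.

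On the other hand, for $U\in\mathcal U$ the all-zero labeling of $U$ extends to a safe labeling. By (i) for that labeling, the learner predicts $0$ on every sequence of $3r$ distinct vertices of $U$. Thus $e\in E_F(y)$ always holds under $P$. By (ii), $e^*\notin E_F(y)$ with probability more than $\varepsilon$. So the left side of~\eqref{e:close} exceeds $\varepsilon$, a contradiction for $C_1=C_2$.
\end{proof}

Since $T\le n^\phi\le2^S$, there are at most $4^S$ pairs $(t,\sigma)$. By Claim~\ref{c:safe}, at most a $2^{-S}\le1/4$ fraction of labelings are safe for some pair. Fix a rich $y$ that is safe for none.

We now choose the learner's successive states, before choosing the graph. Suppose the state before round $t$ is $\sigma$. If (i) fails, take a sequence witnessing this, let the next state be the one reached on that sequence with answer $0$, and put $E^t=A\times B$. Otherwise (ii) fails for some $v$. Let the next state be $v$, and put $E^t=E_v(y)$.

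Draw $\phi$ independent uniform pairs from $A\times B$. The probability that some $E^t$ contains none of them is at most $T\varepsilon^\phi\le(cC_1)^\phi<1$. Fix pairs that meet every $E^t$, and let $G$ consist of these edges and cliques on $A$ and $B$. In a round of the first kind, present the witnessing sequence. In a round of the second kind, present a crossing path from the definition of $E_v(y)$ whose junction is an edge of $G$. Each of these is a path in $G$, is predicted incorrectly, and leads to the chosen next state. \hfill$\Box$

\bigskip\noindent{\bf Proof of Proposition~\ref{p:det}. }
A {\em hypothesis} lists at most $\phi$ edges and assigns classes to their endpoints. On a path that uses no listed edge it predicts {\sc similar}. Otherwise it compares the vertex where the path enters its first listed edge with the vertex where it leaves its last. There are $n^{O(\phi)}$ hypotheses, and the one describing the true cut never errs.

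Split $V$ into $m=\lceil C'\phi^2n\log^2n/S\rceil$ blocks of size at most $2n/m$, where $C'\le C$ is a large constant. Note that $\phi\le m\le n$. For each set of $\phi$ blocks in turn, run the Halving algorithm~\cite{Lit88} on the hypotheses all of whose edges meet these blocks. Update only on mistakes, and move on when no hypothesis remains. Each run makes $O(\phi\log n)$ mistakes, and a run containing the true hypothesis never ends.

To record a mistake it suffices to store the answer and the sequence of at most $4\phi n/m$ oriented path edges that meet the chosen blocks. So the memory is $O(\phi^2n\log^2n/m)\le S$. The number of runs is at most $\binom m\phi\le(3m/\phi)^\phi$, which gives the bound. \hfill$\Box$

\subsection{Proofs for Section~\ref{s:rand}: the lower bound}

A star with $\phi$ randomly labeled leaves forces $\phi/2$ expected mistakes. We may therefore prove the two terms of Theorem~\ref{t:rand} separately, and assume in each case that the term exceeds $\phi$ by a large constant factor. In particular, $n$ is large.

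\subsubsection*{The first term}

We use the following theorem of Gronemeier~\cite{Gro09} and Jayram~\cite{Jay09}. Suppose $m\ge2$ players hold subsets of $\{1,\dots,u\}$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise pairwise disjoint. Then every public-coin blackboard protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(u/m)$ bits.

Put $N=\lfloor c_1\sqrt{n/(S\log n)}\rfloor\ge2$ and $\ell=\lfloor n/(4N\phi)\rfloor$, for a small constant $c_1$. Then $N\phi\le c_1n/\log n$, and $\ell\ge n/(8N\phi)\ge2\log n$.

\medskip\noindent{\em The instance.}
Group the vertices uniformly at random into $\lfloor n/2\rfloor$ disjoint ordered pairs, called {\em items}. A set of items is turned into a path by concatenating them in random order. Reserve items $g_1,\dots,g_\phi$. The rounds are the pairs $(t,i)$ with $t\le N$ and $i\le\phi$, in lexicographic order. In round $(t,i)$ the answer is a fair bit. If it is $0$, the path consists of $\ell$ new unreserved items. If it is $1$, the path consists of $g_i$ and $\ell-1$ new unreserved items.

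On each path containing $g_i$, give label $1$ to everything after the first vertex of $g_i$. Give label $0$ to all other vertices. The union of the paths is a forest on $V$ whose cut-edges are among the $g_i$. Every component has a vertex of label $0$, so the forest extends to a tree with no further cut-edges.

Let $M_i$ be the expected number of mistakes in the rounds $(\cdot,i)$. Suppose for contradiction that $\sum_iM_i\le\phi N/100$. Then at least nine tenths of the indices $i$ are {\em good}, meaning that $M_i\le N/10$.

\medskip\noindent{\em The protocol.}
Take $2N$ players and $u=\lfloor n/100\rfloor\ge2N$. The sizes of their sets sum to at most $2u$, so at least $N$ sets have size at most $2u/N$. Using one bit each, the players select $N$ such sets $X_1,\dots,X_N$. A public random function $h:\{1,\dots,u\}\to\{1,\dots,\phi\}$ splits these into parts $X_{t,i}=X_t\cap h^{-1}(i)$. Each part has expected size at most $\ell/6$, so it has $\ell$ or more elements with probability at most $2^{-\ell}$. With probability at least $0.99$, all parts are smaller than $\ell$. Fix such an $h$.

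Using public coins, the players assign distinct random items to the elements of $\{1,\dots,u\}$, to $g_1,\dots,g_\phi$, and to $\ell$ {\em fillers} for each round. There are enough items for this. To {\em pad} a set means to complete it to $\ell$ items with fillers of the current round.

Player $t$ simulates the rounds $(t,\cdot)$ and writes down the resulting state. In round $(t,i)$ she draws a fair answer, and presents the padding of $X_{t,i}\cup\{g_i\}$ if it is $1$ and of $\emptyset$ if it is $0$. Before doing so she evaluates the learner's prediction on two {\em probes}, without changing its state. The first probe is the padding of $\{g_i\}$, and the second is the padding of $X_{t,i}$. She writes down the first prediction minus the second. The {\em score} of $i$ is the sum of these differences over $t$.

If the sets are disjoint, the simulated rounds have the law of the instance above. Jointly with the past, the first probe is distributed as a path with answer $1$, and the second as a path with answer $0$. So a good $i$ has expected score $N-2M_i\ge0.8N$.

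If the sets share an element $v$, let $i=h(v)$. The items $v$ and $g_i$ have occurred in exactly the same earlier paths, and each probe consists of one of them and $\ell-1$ unseen items. The two probes therefore have the same joint law with the past, and the expected score of $i$ is $0$.

Repeat the simulation $O(\log n)$ times with the same $h$. With probability $0.99$ this estimates every expected score to within $N/10$. Declare that the sets intersect if some good index has an estimate below $0.4N$. Since $h(v)$ is good with probability at least $0.9$, the error is below $1/3$. The protocol writes $O(NS\log n)$ bits, so $N^2=\Omega(n/(S\log n))$. This is false for small $c_1$. \hfill$\Box$

\subsubsection*{The second term}

With $c_2$ a small constant, put
\[
s=S+1,\quad q=\ln n,\quad p=1+\frac1s,\quad\delta=\frac1{2qs},\quad r=\Big\lfloor\frac{\delta n}{12}\Big\rfloor,\quad N=\Big\lfloor\frac{c_2r}s\Big\rfloor .
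\]
Then $N=\Theta(n/(S^2\log n))$ and $\phi N\le n$. For uniform $y$ and $U\sim\delta$, the restriction $y_U$ fails to be rich with probability at most $2\exp(-\delta n/16)\le1/n$.

\medskip\noindent{\em The instance.}
Draw $y\in\{0,1\}^V$ uniformly. If it is not rich, use an instance with no rounds, and regard the state as constant and the learner as making no mistakes. Otherwise play $\phi$ phases of $N$ rounds. Each phase draws its own uniform $e^*\in A\times B$. In each round the answer is a fair bit. If it is $0$, the path is a uniform sequence of $3r$ distinct vertices of $A$. If it is $1$, the path is drawn from $\Cross(y)$ conditioned on having junction $e^*$. The graph consists of cliques on $A$ and $B$ and the edges $e^*$.

We may fix the learner's random string. Fix also a phase. It suffices to show that this phase has $\Omega(N)$ expected mistakes. Let $\sigma_0$ be its initial state, and let $X_t$ consist of the state after its $t$-th round and the indicator of a mistake in that round. Let $Q$ be the law of $(y,\sigma_0,e^*,X_1,\dots,X_N)$. Let $P$ be the law obtained by dropping the conditioning on the junction during this phase. The two laws agree on $(y,\sigma_0,e^*)$. Write $P_t,Q_t$ for the conditional laws of $X_t$ given all earlier variables, and put $H_t=H(P_t,Q_t)$.

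\medskip\noindent{\em Step 1: under $P$, each round is a mistake with probability at least $0.4$.}
Let $\sigma$ be the state before the round, and draw $U\sim\delta$ independently. When $y_U$ is rich we may generate the path from $y_U$ in place of $y$. By symmetry this does not change its law given $(y,\sigma)$. The coordinates of $y$ are independent, so
\[
I(\sigma;y_U\mid U)\le\E_U\sum_{i\in U}I(\sigma;y_i\mid y_{<i})=\delta\,I(\sigma;y)\le\delta s .
\]
By Pinsker's inequality, $(\sigma,U,y_U)$ is within total variation distance $1/(2\sqrt q)$ of $(\sigma,U,x)$, where $x\in\{0,1\}^U$ is uniform and independent of $\sigma$. In the latter experiment, conditioned on $x$ being rich, the path is a uniform sequence in $U$ whatever the answer. The error probability is therefore at least $\frac12(1-\frac1n)-\frac1{2\sqrt q}\ge0.4$.

\medskip\noindent{\em Step 2: $\E_PH_t^2=O(s/r)$.}
For each state $\sigma$, let $F_\sigma(w)$ be the value of $X_t$ produced from $\sigma$ by the path $w$ and the answer $1$. Write $J_\sigma=J_{F_\sigma}$. Under $P$, the pair $e^*$ is uniform given $y$ and the current state $\sigma$. The junction of a path from $\Cross(y)$ is also uniform, and $P_t,Q_t$ differ only through the answer $1$. So convexity and Lemma~\ref{l:junction}, for fixed $y$ and with $d=0$, give
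\[
\E_P[H_t^2\mid y,\sigma]\le H^2\big((F_\sigma,e),(F_\sigma,e^*)\big)\le2J_\sigma(y)+2s/r .
\]
The symmetry used in Step 1 gives $\E_PJ_\sigma(y)\le\E_P\E_UJ_\sigma(y_U)+s/n$.

Lemma~\ref{l:chain} does not apply directly to the last expectation, because $\sigma$ depends on $y$. Let $f^\sigma(y)$ be the probability of state $\sigma$ given $y$. Let $J_{\sigma,U}$ be $J_\sigma$ viewed as a function on $\{0,1\}^U$, and let $q'=q/(q-1)$. By Lemma~\ref{l:chain},
\[
\|J_{\sigma,U}\|_{q'}\le\|J_{\sigma,U}\|_1^{1-1/q}\|J_{\sigma,U}\|_\infty^{1/q}\le(2s/r)(r/2)^{1/q}\le6s/r .
\]
H\"older's inequality, Lemma~\ref{l:cube}(b) and $0\le f^\sigma\le1$ now give
\[
\E_P\E_UJ_\sigma(y_U)=\sum_\sigma\E_U\E_x\big[f^\sigma_U(x)J_{\sigma,U}(x)\big]
\le\frac{6s}r\sum_\sigma\E_U\|f^\sigma_U\|_q\le\frac{6s}r\sum_\sigma(\E f^\sigma)^{1/p}.
\]
The $2^S$ numbers $\E f^\sigma$ sum to $1$, so the last sum is at most $2^{S(1-1/p)}\le2$.

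\medskip\noindent{\em Step 3: from $P$ to $Q$.}
This is a standard likelihood-ratio argument. By Step 2, $\eta=\sum_t\E_PH_t^2\le1/220$ if $c_2$ is small. Put $\xi_t=\sqrt{Q_t(X_t)/P_t(X_t)}-1$. Under $P$ and given the past, $\xi_t$ has mean $-H_t^2/2$ and second moment at most $H_t^2$. By the inequalities of Markov and Chebyshev, the bounds
\[
\sum_t\xi_t^2\le\tfrac14,\qquad\sum_tH_t^2/2\le\tfrac14,\qquad\sum_t(\xi_t+H_t^2/2)\ge-\tfrac14
\]
hold together except with $P$-probability $4\eta+2\eta+16\eta\le0.1$. When they hold, $|\xi_t|\le1/2$, so $\ln(1+\xi_t)\ge\xi_t-\xi_t^2$ and $Q/P=\prod_t(1+\xi_t)^2\ge\exp(-3/2)$. By Step 1, the expected number of mistakes under $Q$ is at least $\exp(-3/2)(0.4-0.1)N$. This completes the proof of Theorem~\ref{t:rand}. \hfill$\Box$

\subsection{Proofs for Section~\ref{s:rand}: the upper bound}

\noindent{\bf Proof of Theorem~\ref{t:alg}. }
We first analyze Algorithm~\ref{a:main} without a memory limit. Time is counted in mistakes, $M$ is their total number, and $\rho=\ell/b\ge1$.

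Consider any sequence of coin tosses whose success probabilities are determined by the past. Except with probability $\exp(-\lambda)$, at all times
\begin{equation}\label{e:coins}
\text{number of successes}\le2\,(\text{sum of the success probabilities})+\lambda .
\end{equation}
This is the maximal inequality for the supermartingale $\exp(\text{successes}-2\cdot\text{sum})$. Below we exclude $(nT\lambda)^{O(1)}$ events of probability at most $\exp(-\lambda)$ each. For large $C_0$ their total probability is at most $1/T$.

\medskip\noindent{\em Step 1: the graph $\Gamma$.}
Let $g=2\lceil\log n\rceil$. Edges are added only between vertices at distance more than $g$, so $\Gamma$ has no cycle of length at most $g$. Every subgraph then has a vertex of degree at most $2$, since otherwise a ball of radius $g/2$ would be a tree with more than $n$ vertices. So $\Gamma$ has at most twice as many edges as vertices. After each update its non-landmarks have degree at least $5$, so they are at most four times as numerous as the landmarks.

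Call a mistake {\em dirty} if an endpoint of a cut-edge is exposed. In any other mistake the path has landmarks, and $a,a'$ have the labels of its endpoints. Hence an edge of $\Gamma$ joining different classes can only be added in a dirty mistake. A wrong prediction of {\sc similar} is either dirty or deletes such an edge. So the number $M_0$ of these predictions is at most the number of dirty mistakes.

Let $L$ count all appointments of landmarks, initial and permanent ones included. Each of the other $M-M_0$ mistakes adds an edge. At most $gM_0$ edges are deleted along paths. The remaining edges number at most four for each removed vertex and two for each surviving one. Thus $M\le4L+(g+1)M_0$. If $N_v$ is the number of mistakes in which $v$ is exposed, then
\begin{equation}\label{e:M}
M\le4L+\lambda\sum_vN_v ,
\end{equation}
where $v$ ranges over the at most $2\phi$ endpoints of cut-edges.

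\medskip\noindent{\em Step 2: tails contain few tokens.}
The paths are fixed in advance, so we may assume that every prefix or suffix with $\lambda\ell$ vertices contains an initial landmark. Then each mistake exposes at most $2\lambda\ell$ vertices, and by~\eqref{e:coins} it creates at most $5\lambda\rho$ tokens.

Fix a prefix or suffix $R$ of one of the paths, a level $i$ and a time $m$. Consider the coins tossed at times $m-D\Delta_i,\dots,m-1$ by tokens entering level $i$ on vertices of $R$. The probability that at least $\lceil\lambda/\alpha_i\rceil$ are tossed and all fail is at most $\exp(-\lambda)$, and we exclude this event. If all of $R$ is exposed at time $m$, then all these coins failed, and every level-$i$ token on $R$ tossed one of them. So each mistake produces at most $2\lambda/\alpha_i$ hits at level $i$.

\medskip\noindent{\em Step 3: few landmarks are appointed.}
By Step 2, at most $5\lambda\rho M$ tokens enter level $0$, and at most $2\lambda M/(\alpha_i\Delta_i)$ enter level $i+1$. We have $\alpha_0=1/(\lambda^3\rho)$, $\alpha_{i+1}\le2\alpha_i$ and $\Delta_i\ge\lambda^3$. So the success probabilities of all coins tossed by tokens sum to at most $5M/\lambda^2+4M/\lambda\le9M/\lambda$. Also $\alpha_{\lambda-1}=1/(4\lambda)$ and $\Delta_{\lambda-1}=\lambda^3b$, so at most $8M/(\lambda b)$ tokens reach level $\lambda$. By~\eqref{e:coins},
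\begin{equation}\label{e:L}
L\le2n/\ell+2\lambda+26M/\lambda .
\end{equation}

\medskip\noindent{\em Step 4: no vertex is exposed often.}
For every vertex and time, draw in advance the {\em birth bit} that would create a token there, and all $\lambda$ coins of that token. Fix a vertex $v$. Call a time {\em quiet} if all $\lambda$ coins drawn for $v$ at that time fail. This has probability at least $3/4$, independently of the randomness of earlier times, which decides whether $v$ is exposed. By~\eqref{e:coins}, at most $N_v/2+\lambda$ exposures of $v$ occur at times that are not quiet.

Define a {\em shadow run} that uses the same randomness but never creates a token on $v$ at a quiet time. Let $m_1<m_2<\cdots$ be the times at which $v$ is exposed in the shadow run. A token born on $v$ at a quiet time has no effect on the landmarks until it reaches level $\lambda$, and after that $v$ is never exposed. So the exposures of $v$ in the real run are $m_1,\dots,m_{N_v}$.

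Put $k_i=\Delta_0+\dots+\Delta_{i-1}$, so that $k_\lambda\le\lambda^4b$. Call $j$ {\em viable} if $m_{j+k_\lambda}$ exists and
\begin{equation}\label{e:viable}
m_{j+k_{i+1}}-m_{j+k_i}\le D\Delta_i\qquad\text{for all }i<\lambda .
\end{equation}
If $j$ is viable and the birth bit at time $m_j$ is $1$, then $N_v\le j+k_\lambda$. Indeed, unless $v$ has already become permanent, that token reaches level $\lambda$ at time $m_{j+k_\lambda}$.

Condition on all randomness except the birth bits of $v$ at quiet times. This fixes the shadow run. Consider the first $\lambda b$ viable indices $j$ with $m_j$ quiet, if there are that many. Except with probability $(1-1/b)^{\lambda b}\le\exp(-\lambda)$, one of them has birth bit $1$. So at most $\lambda b$ indices $j\le N_v-k_\lambda$ are viable with $m_j$ quiet.

For each $i$, the left side of~\eqref{e:viable} sums over $j\le N_v-k_\lambda$ to at most $\Delta_iM$, because each gap between consecutive exposures is counted at most $\Delta_i$ times. So at most $\lambda M/D$ of these indices are not viable. Altogether $N_v-k_\lambda\le(N_v/2+\lambda)+\lambda b+\lambda M/D$, which gives
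\[
N_v\le6\lambda^4b+2\lambda M/D .
\]
Substituting this and~\eqref{e:L} into~\eqref{e:M} yields $M\le8n/\ell+8\lambda+12\lambda^5\phi b+108M/\lambda$. Therefore
\begin{equation}\label{e:final}
M=O(n/\ell+\lambda^5\phi b).
\end{equation}

\medskip\noindent{\em Step 5: memory.}
Every token at level $i$, and every unexpired appointment made at level $i$, comes from an entry to that level within the last $D\Delta_i$ mistakes. For $i=0$ there are at most $5D\lambda^4\rho$ such entries. For level $i+1$, each such entry used $\Delta_i$ level-$i$ hits within the last $D(\Delta_i+\Delta_{i+1})\le3D\Delta_i$ mistakes. By Step 2 there are at most $6D\lambda/\alpha_i\le6D\lambda^4\rho$ of them. Summing over levels gives $O(\lambda^8\phi\rho)$ tokens and temporary appointments.

By Step 3 and~\eqref{e:final}, there are $O(n/\ell+\lambda^4\phi)$ permanent landmarks. By Step 1, the size of $\Gamma$ is linear in the number of landmarks. Each record takes $O(\lambda)$ bits, so the memory is $O(\lambda n/\ell+\lambda^9\phi\ell/b)$.

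Finally, put $s=S/(C\lambda^9)\ge\phi$ and choose
\[
\ell=\big\lceil\max\{n/s,\ \sqrt{ns}/\phi\}\big\rceil,\qquad b=\lceil\phi\ell/s\rceil .
\]
Then $1\le b\le\ell\le n$, and the memory is $O(\lambda^9s)$, which is at most $S$ for large $C$. The bound~\eqref{e:final} becomes $O(\lambda^5(\phi\sqrt{n/s}+\phi^2n/s^2))$. The learner gives up if it would ever exceed $S$ bits. The excluded events add at most one to the expected number of mistakes. A round needs only a scan of the path and the records, one breadth-first search, and the pruning of $\Gamma$, which gives the running time. \hfill$\Box$

\end{document}
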